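\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\title{Nearly Single-Crossing Dichotomous Preferences:\\
Approximating the Edit Distance for a Given Order of Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\suf}{\mathrm{suf}}
\newcommand{\sd}{\mathbin{\triangle}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}\noindent
Possibly single-crossing profiles form the largest of the one-dimensional domains
that Elkind and Lackner proposed for dichotomous preferences. Membership in this
domain can be tested efficiently, but a single mistaken approval can destroy it.
We study the least number of approvals that must be added or removed to make a
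profile with $n$ voters and $m$ candidates possibly single-crossing with respect
to a given order of voters. We show that this number is NP-hard to compute, and
give a deterministic polynomial-time $O(\log^{10}(n+m))$-approximation algorithm.
The same guarantee holds if an order of candidates is given instead; the case
where neither order is given remains open. For profiles of total orders, neither
is needed: we obtain a randomized algorithm that approximates the swap distance
to the single-crossing domain within the same factor in expectation.
\end{abstract}

\section{Introduction}

Social choice becomes much easier when an electorate is one-dimensional. A classic
way to express this is the \emph{single-crossing} condition \citep{Mir71}: as we
move through the voters, say in order of income, opinion on each pair of
candidates changes at most once. \citet{EL15} carried this and related conditions
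over to \emph{dichotomous} preferences, where a vote is a set of approved
candidates. Every domain they consider, including the candidate interval and voter
interval domains, is contained in the \emph{possibly single-crossing} (PSC) domain.
It consists of the profiles that can be refined to single-crossing total orders.

Several of their questions about exactly structured profiles have since been
answered. Proportional Approval Voting is tractable on both interval domains
\citep{Pet18,MS26,ALSV26}, and PSC can be recognized in polynomial time
\citep{CW23}. However, exact recognition says little about real ballots, since it
rejects a profile with one stray approval just as it rejects a random one.
\citet{EL15} therefore closed their paper by asking whether one can detect that a
dichotomous profile is \emph{close} to being structured.

The natural distance counts \emph{flips}, i.e., approvals added or removed.
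\citet{DDPT24} study it for the candidate interval domain, where it is NP-hard to
compute. Work on nearly single-crossing profiles has concentrated on total orders.
\citet{BCW16} consider deleting voters or candidates. \citet{LPE19} measure how
well a given order of voters, such as one induced by an observable attribute,
explains a profile. The number of swaps needed to reach the single-crossing domain
is NP-hard to compute, and fixed-parameter tractable with respect to that number
\citep{LPE19,FJK26}. We are not aware of a polylogarithmic approximation for this
number, or of any nontrivial approximation for the flip distance to PSC.

In this paper we give a polylogarithmic approximation for the flip distance to PSC
when either the voters or the candidates come with an order
(Theorem~\ref{thm:main}). There is no assumption on the ballots or on how the
errors are distributed. We deduce a polylogarithmic approximation for the swap
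distance from total orders to the single-crossing domain, with no order given
(Theorem~\ref{thm:swaps}). We have not been able to dispense with both orders for
dichotomous profiles, so our answer to the question of \citet{EL15} is partial.

For a given order of voters, PSC is defined by a forbidden pattern with three
voters and two candidates. It is thus easy to approximate a smallest set of entries
that meets every occurrence of the pattern. The difficulty is that changing these
entries creates new occurrences. We control this effect with \emph{comparators},
which replace the supporter sets of two candidates by their union and intersection.
Suitable sequences of comparators preserve the single-crossing structure and never
increase distances. We can therefore apply them to the input and, in the analysis,
to an unknown optimal solution, without making the instance worse. Comparators are
the gates of sorting networks. Their use for repairing functions goes back to
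monotonicity testing \citep{GGLRS00}, as does the repair of a function on a partial
order from a cover of its violated pairs \citep{FLNRRS02}.

\section{Basic Definitions}

Let $C$ be a set of $m$ candidates, let $[n]=\{1,\dots,n\}$ be the ordered set of
voters, and let $N=n+m$. We describe a \emph{dichotomous profile} $P$ by the sets
$P_c\subseteq[n]$ of voters who approve each $c\in C$. The \emph{distance} between
two profiles is $d(P,Q)=\sum_{c}|P_c\sd Q_c|$, where $\sd$ denotes symmetric
difference.

For $A,B\subseteq[n]$ we write $A\preceq B$ if $i<j$ for all $i\in A\setminus B$
and $j\in B\setminus A$. Nested sets satisfy this relation in both directions. A
profile $P$ is \emph{seemingly single-crossing} (SSC) if for all $a,b\in C$ we have
$P_a\preceq P_b$ or $P_b\preceq P_a$. Here SSC always refers to the given order of
voters. It is equivalent to PSC with respect to that order \citep{EFLO15,CW23}.
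Such families of sets are also known as strongly separated \citep{LZ98} or ABA-free
\citep{KP14}.

An \emph{axis} is a total order $\lhd$ on $C$. We say that $P$ is
\emph{$\lhd$-sorted} if $a\lhd b$ implies $P_a\preceq P_b$. Equivalently, there
are no $i<j$ and $a\lhd b$ with
\begin{equation}\label{eq:bad}
i\in P_b\setminus P_a\quad\text{and}\quad j\in P_a\setminus P_b.
\end{equation}
This condition is unchanged when voters and candidates exchange roles.

For distinct $A,B\subseteq[n]$, write $A<B$ if the least element of $A\sd B$
belongs to $A$. This \emph{lexicographic order} is total. If $A<B$ and
$B\preceq A$, then $B\subseteq A$, so $A\preceq B$ as well. Hence an SSC profile is
sorted with respect to every axis that lists its sets lexicographically. In
particular, a profile is SSC if and only if it is sorted for some axis. We write
$\opt(P)$ for the distance from $P$ to a nearest SSC profile, and $\opt_\lhd(P)$
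for the distance to a nearest $\lhd$-sorted profile.

We use the following result.

\begin{theorem}[\citealp{Sey95,ENSS98}]\label{thm:fvs}
Given a directed graph with $k$ vertices of nonnegative weight, one can find in
deterministic polynomial time a set of vertices that meets every cycle and whose
weight is within a factor $O(\log k\log\log k)$ of the minimum.
\end{theorem}

Our graphs have size polynomial in $N$, and we denote the resulting factor by
$\Lambda=O(\log N\log\log N)$. We make vertices undeletable by giving them
sufficiently large weight.

\section{Distance to Single-Crossingness}

Our main result is the following.

\begin{theorem}\label{thm:main}
Given a dichotomous profile $P$ and an order of its voters, we can find in
deterministic polynomial time a profile $P'$ that is PSC with respect to this order
and satisfies
\[
d(P,P')\le O\bigl(\log^9N\,(\log\log N)^2\bigr)\cdot\opt(P).
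\]
\end{theorem}

By the symmetry of~\eqref{eq:bad}, the same ratio can be achieved if we are given
an axis $\lhd$ and seek a nearest profile that is $\lhd$-sorted for some order of
voters. We prove the theorem in Sections~\ref{sec:alg} and~\ref{sec:change}. First,
we show that the exact problem is hard and introduce our main tool.

\subsection{Hardness}

\begin{proposition}
Computing $\opt(P)$ is NP-hard, and so is computing $\opt_\lhd(P)$.
\end{proposition}
\begin{proof}
Call a profile a \emph{chain} if its sets are pairwise nested. Computing the
distance $\kappa$ from a profile $P$ to a nearest chain is the NP-hard
\textsc{Bipartite Chain Editing} problem \citep{DDLS15}. Let $P'$ consist of
$K=nm^3+1$ consecutive copies of the list of votes in $P$. Repeating a nearest chain
$K$ times gives a profile that is sorted for every axis. Conversely, in an SSC
profile each pair of sets fails to be nested within at most one copy, so all but
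$m^2$ copies are chains. Both optima for $P'$ thus lie between $(K-m^2)\kappa$ and
$K\kappa$. As $\kappa\le nm$, dividing by $K$ and rounding up gives $\kappa$.
\end{proof}

\subsection{Comparators}

A \emph{comparator} on candidates $a,b$ is a map on profiles. It gives the set
$P_a\cup P_b$ to a specified one of the two candidates and $P_a\cap P_b$ to the
other, and leaves all remaining sets unchanged.

\begin{lemma}\label{lem:comp}
A comparator acts on each vote separately and does not increase the distance
between two votes or two profiles. If $P$ is $\lhd$-sorted and $a,b$ are adjacent
in $\lhd$, then the result of a comparator on $a,b$ is sorted both for $\lhd$ and
for the axis in which $a$ and $b$ are exchanged.
\end{lemma}
\begin{proof}
Within a vote, a comparator sorts two bits, and sorting two pairs of bits cannot
increase their Hamming distance. For the second claim, the two new sets are nested.
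Let $c$ precede $a$ and $b$, let $A$ be one of the new sets, and take
$i\in P_c\setminus A$ and $j\in A\setminus P_c$. Then one of $P_a,P_b$ contains $j$
but not $i$, so $i<j$. The case where $c$ follows $a$ and $b$ is symmetric.
\end{proof}

Thus we can change the axis of a sorted profile, provided that we apply a
comparator whenever two candidates cross.

\begin{lemma}\label{lem:retract}
Let $\lhd,\lhd'$ be axes and let $I=\{(a,b):a\lhd b,\ b\lhd'a\}$. Consider the
requirement that $P_a\supseteq P_b$ for all $(a,b)\in I$. We can compute in
polynomial time a composition $\Pi$ of comparators such that every output of $\Pi$
meets the requirement, $\Pi$ fixes every profile that meets it, and $\Pi$ maps
$\lhd$-sorted profiles to $\lhd$-sorted profiles. The same holds with $\subseteq$
in place of $\supseteq$.
\end{lemma}
\begin{proof}
Transform $\lhd$ into $\lhd'$ by adjacent exchanges, crossing each pair in $I$ once
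and no other pair. When $a$ overtakes $b$ from the left, give the union to $a$.
Clearly, this fixes every profile that meets the requirement.

We claim that, at all times, the set of a candidate contains the sets of all
candidates it has overtaken. When $a$ overtakes $b$, the set of $a$ grows and the
set of $b$ shrinks. Any $c$ that has overtaken $a$ started before both $a$ and $b$
and is now after both. So it has overtaken $b$ too, and its set contains the union.
Likewise, any $c$ overtaken by $b$ has been overtaken by $a$, and its set lies in
the intersection. This proves the claim.

By Lemma~\ref{lem:comp}, a $\lhd$-sorted input gives a $\lhd'$-sorted output. All
pairs in $I$ end up nested, so the output is also $\lhd$-sorted. For $\subseteq$,
exchange union and intersection.
\end{proof}

\section{Algorithms for Editing}\label{sec:alg}

The algorithm of Theorem~\ref{thm:main} chooses an axis and then repairs the
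profile with respect to it. We start with the second step.

\subsection{Editing for a given axis}

\begin{theorem}\label{thm:axis}
Given $P$, an order of voters and an axis $\lhd$, we can find in polynomial time a
$\lhd$-sorted profile at distance at most
$2\Lambda\lceil\log_2n\rceil\cdot\opt_\lhd(P)$ from $P$.
\end{theorem}
\begin{proof}
If $n=1$, we return $P$. Otherwise, we split the voters into an \emph{early} half
and a \emph{late} half. We look for a ranking $\succ$ that could belong to an
imaginary voter between the halves. A profile \emph{respects} $\succ$ if the
following hold for all $a\lhd b$:
\begin{itemize}
\item[(E)] if $a\succ b$, every early voter who approves $b$ approves $a$;
\item[(L)] if $b\succ a$, every late voter who approves $a$ approves $b$.
\end{itemize}
Such a profile has no occurrence of~\eqref{eq:bad} with $i$ early and $j$ late.

Conversely, every $\lhd$-sorted profile $Q$ respects some ranking. Rank the
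candidates lexicographically by their sets of late supporters, breaking ties by the
reverse of $\lhd$. Let $a\lhd b$. Since $Q_a\preceq Q_b$, we have $a\succ b$ exactly
when some late voter lies in $Q_a\setminus Q_b$. In that case no early voter lies in
$Q_b\setminus Q_a$. Thus (E) and (L) hold.

\smallskip\noindent\emph{Finding the ranking.}
Build a directed graph with an undeletable vertex for each candidate and a vertex
of weight $1$ for each entry $(i,c)$. Whenever voter $i$ approves $x$ but not $y$,
and either $i$ is early and $y\lhd x$ or $i$ is late and $x\lhd y$, add the path
\[
x\to(i,x)\to(i,y)\to y.
\]
Every cycle is a concatenation of such paths. Let $Q$ be a nearest $\lhd$-sorted
profile. If we delete the entries where $P$ and $Q$ differ, each surviving path
descends in a ranking respected by $Q$, so no cycle remains. By
Theorem~\ref{thm:fvs}, we can find a set $F$ of at most $\Lambda\opt_\lhd(P)$
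entries whose deletion leaves no cycle. Let $\succ$ be a topological order of the
candidates in the remaining graph.

Every violation of (E) or (L) in $P$ now involves an entry of $F$. For each voter,
the required implications form a transitive relation. Replace each vote by the
closure, under these implications, of its approvals outside $F$. This changes only
entries of $F$, so it gives a profile $Z$ that respects $\succ$ and has
$d(P,Z)\le|F|$.

\smallskip\noindent\emph{The recursion.}
Conditions (E) and (L) both have the form considered in Lemma~\ref{lem:retract}.
Let $\Pi$ apply the corresponding map to each half, and put $P'=\Pi(P)$. Repair the
two halves of $P'$ recursively, let $W$ be the concatenation of the results, and
return $\Pi(W)$. Each half of $\Pi(W)$ is $\lhd$-sorted and $\Pi(W)$ respects
$\succ$, so $\Pi(W)$ is $\lhd$-sorted.

As $\Pi$ fixes $Z$ and $P'$ and does not increase distances,
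\[
d(P,P')\le2d(P,Z)\le2\Lambda\opt_\lhd(P),\qquad d(P',\Pi(W))\le d(P',W).
\]
Moreover, both halves of $\Pi(Q)$ are $\lhd$-sorted, and $d(P',\Pi(Q))\le d(P,Q)$.
So the optima of the two recursive instances sum to at most $\opt_\lhd(P)$. Hence
each of the $\lceil\log_2n\rceil$ levels of recursion contributes at most
$2\Lambda\opt_\lhd(P)$.
\end{proof}

\subsection{Choosing an axis}

Let $\pre_i(A)$ and $\suf_i(A)$ be the numbers of elements of $A$ that are,
respectively, smaller and larger than $i$. In a $\lhd$-sorted profile,
$i\in P_b\setminus P_a$ and $\pre_i(P_a)>\pre_i(P_b)$ together force $a\lhd b$. We
find an axis that obeys this rule up to a margin and a few exceptions.

\begin{lemma}\label{lem:choose}
We can find in polynomial time an axis $\lhd$, integers $0\le s_c\le2n$ and sets
$F_c\subseteq[n]$ with $\sum_c(s_c+|F_c|)=O(\Lambda\log N)\cdot\opt(P)$ such that,
for all $a,b\in C$ and all $i\in P_b\setminus P_a$ outside $F_a\cup F_b$,
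\begin{align}
\pre_i(P_a)-\pre_i(P_b)>s_a+s_b&\quad\text{implies}\quad a\lhd b,\label{eq:pre}\\
\suf_i(P_a)-\suf_i(P_b)>s_a+s_b&\quad\text{implies}\quad b\lhd a.\label{eq:suf}
\end{align}
\end{lemma}
\begin{proof}
Let $i\in P_b\setminus P_a$. If the difference in~\eqref{eq:pre} lies in
$[2^\ell,2^{\ell+1})$ for an integer $\ell\ge0$, we say that $i$ \emph{requests}
$(a,b)$ at level $\ell$. If the difference in~\eqref{eq:suf} lies in this range,
$i$ requests $(b,a)$ at level $\ell$. For each request $(x,y)$ by $i$ at level
$\ell$, add to a directed graph the path
\[
x\to(x,\ell)^+\to(x,\ell,i)^+\to(y,\ell,i)^-\to(y,\ell)^-\to y.
\]
Candidates are undeletable, vertices $(c,\ell)^\pm$ have weight $2^\ell$, and
vertices $(c,\ell,i)^\pm$ have weight $1$. Every cycle is a concatenation of such
paths.

Let $Q$ be a nearest SSC profile and $e_c=|P_c\sd Q_c|$. Delete $(c,\ell)^\pm$ if
$2^\ell\le2e_c$, and delete $(c,\ell,i)^\pm$ if $i\in P_c\sd Q_c$. The total weight
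is $O(\log N)\cdot\opt(P)$. For a surviving request, $i\in Q_b\setminus Q_a$ and the
difference exceeds $e_a+e_b$, so it stays positive in $Q$. The request therefore
agrees with any axis for which $Q$ is sorted, and no cycle remains.

Now apply Theorem~\ref{thm:fvs} and let $\lhd$ be a topological order of the
candidates. Let $s_c$ be the largest $2^{\ell+1}$ such that a vertex $(c,\ell)^\pm$
was deleted, or $0$ if there is none. Let $F_c$ consist of all $i$ such that a
vertex $(c,\ell,i)^\pm$ was deleted. Then $\sum_c(s_c+|F_c|)$ is at most twice the
deleted weight. Under the hypothesis of~\eqref{eq:pre} or~\eqref{eq:suf}, the path
of the request survives.
\end{proof}

It remains to show that committing to this axis is cheap.

\begin{theorem}\label{thm:change}
For the output of Lemma~\ref{lem:choose},
\[
\opt_\lhd(P)\le O(\log^5N)\cdot\Bigl(\opt(P)+\sum_c(s_c+|F_c|)\Bigr).
\]
\end{theorem}

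Theorem~\ref{thm:main} follows by running the algorithm of Theorem~\ref{thm:axis}
with this axis, since the resulting ratio is $O(\Lambda^2\log^7N)$.

\section{Changing the Axis}\label{sec:change}

In this section we prove Theorem~\ref{thm:change}. None of the constructions below
is carried out by the algorithm.

We would like to take a nearest SSC profile and move its candidates to the axis
$\lhd$, applying a comparator at each crossing. The sets that cross are nearly
nested, so a single crossing changes little. However, a candidate with many errors
may cross many similar candidates with few errors and disturb all of them. We first
modify the profile to prevent this.

Fix a nearest SSC profile $Q$, and define the integers
\[
r_c=s_c+|F_c|+|P_c\sd Q_c|\le4n,\qquad\rho_c=17r_c.
\]
We have to show that $\opt_\lhd(P)=O(\log^5N)\sum_cr_c$.

An \emph{item} is a pair $(A,a)$, where $a\in C$ and $A$ is any of the sets $Q_c$.
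Its \emph{error} is $s_a+|F_a|+|A\sd P_a|$. Items $(A,a)$ and $(B,b)$ \emph{clash}
if $A<B$ and $b\lhd a$, or if $B<A$ and $a\lhd b$.

\begin{lemma}\label{lem:clash}
Suppose that $(A,a)$ and $(B,b)$ clash and $|A|\ge|B|$. Let $t$ be the sum of their
errors, and let $T=F_a\cup F_b\cup(A\sd P_a)\cup(B\sd P_b)$. Then
$B\setminus A\subseteq T$ or $|A\setminus B|\le2t$. In either case,
$|B\setminus A|\le2t$.
\end{lemma}
\begin{proof}
Assume that $(B\setminus A)\setminus T$ is nonempty. If $A<B$, let $i$ be its least
element. Since $A\preceq B$, we have $\pre_i(A)-\pre_i(B)\ge|A\setminus B|-|T|$.
Also $i\in P_b\setminus P_a$ and $b\lhd a$, so~\eqref{eq:pre} gives
\[
|A\setminus B|-|T|-|A\sd P_a|-|B\sd P_b|\le s_a+s_b.
\]
Hence $|A\setminus B|\le2t$. If $B<A$, use the greatest element and~\eqref{eq:suf}.
The last claim holds because $|T|\le t$ and $|B\setminus A|\le|A\setminus B|$.
\end{proof}

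\subsection{Replacing candidates}

We construct a profile $R$ by processing the candidates in nondecreasing order of
$r_c$. A \emph{rival} of $a$ is a candidate $y$ such that
\[
\rho_y<r_a,\qquad\bigl||R_y|-|Q_a|\bigr|\le8r_a,\qquad
(R_y,y)\text{ and }(Q_a,a)\text{ clash}.
\]
The first condition ensures that $R_y$ is already defined. If $a$ has no rival, set
$R_a=Q_a$. Otherwise, choose a rival $y$, the \emph{parent} of $a$, and set
$R_a=R_y$. If some rival has $R_y<Q_a$, we choose one whose set is lexicographically
first. If not, we choose one whose set is lexicographically last.

For every $a$,
\begin{equation}\label{eq:R}
\bigl||R_a|-|Q_a|\bigr|\le8r_a
\quad\text{and}\quad(R_a,a)\text{ has error at most }\rho_a.
\end{equation}
Indeed, if $a$ has a parent $y$, then by induction Lemma~\ref{lem:clash} applies to
$(R_y,y)$ and $(Q_a,a)$ with $t<2r_a$. This gives
$|R_a\sd Q_a|\le8r_a+4t\le16r_a$.

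Let $\lhd^*$ order the candidates lexicographically by their sets in $R$, breaking
ties by $\lhd$. All these sets occur in $Q$, so $R$ is $\lhd^*$-sorted. We say that
$a$ and $z$ are \emph{inverted} if $\lhd$ and $\lhd^*$ disagree on them, i.e., if
$(R_a,a)$ and $(R_z,z)$ clash. In that case, $z$ is \emph{direct} for $a$ if $a$ has
no parent or if $z$ lies between $a$ and its parent in $\lhd$.

\begin{lemma}\label{lem:direct}
Let $a$ and $z$ be inverted. If $z$ is not direct for $a$, then $z$ and the parent
of $a$ are inverted. If $z$ is direct for $a$, then $(R_z,z)$ and $(Q_a,a)$ clash,
and either $\rho_z\ge r_a$ or $\bigl||R_z|-|Q_a|\bigr|>8r_a$.
\end{lemma}
\begin{proof}
In the first case, $a$ and its parent have the same set and lie on the same side of
$z$ in $\lhd$. The second claim is immediate if $a$ has no parent. So let $y$ be the
parent, and suppose that $R_y<Q_a$; the other case is symmetric. Then
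$a\lhd z\lhd y$, and hence $R_z<R_a=R_y<Q_a$. Thus the items clash, and $z$ is not a
rival of $a$ by the choice of $y$.
\end{proof}

\subsection{Marking entries}

We now mark a small set of entries of $R$, outside of which the profile behaves
well. Let $U_c$ be the set of voters $i$ for which there are \emph{witnesses}
$a\lhd^*c\lhd^*b$ such that $R_a\sd R_c$ and $R_b\sd R_c$ both contain $i$ and both
have size at most $144\rho_c$.

\begin{lemma}\label{lem:marks}
We have $|U_c|=O(\rho_c)$. Moreover, there are sets $H_c\subseteq[n]$ of size
$O(\rho_c\log N)$ such that $R_a\sd R_b\subseteq H_a\cup H_b$ whenever
$|R_a\sd R_b|\le72\min\{\rho_a,\rho_b\}$.
\end{lemma}
\begin{proof}
For each $i\in U_c$, fix witnesses $a_i,b_i$ and put
$D_i=(R_{a_i}\sd R_c)\cup(R_{b_i}\sd R_c)$, so $|D_i|\le288\rho_c$. Let $i<j$ be in
$U_c$, and suppose that $i\notin D_j$ and $j\notin D_i$. If $i,j\in R_c$, this
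contradicts $R_{a_i}\preceq R_{b_j}$. If $i,j\notin R_c$, it contradicts
$R_{a_j}\preceq R_{b_i}$. So if $u$ is the size of $U_c\cap R_c$ or of
$U_c\setminus R_c$, then $\binom u2\le288\rho_cu$. As $U_c$ is empty when
$\rho_c=0$, the first claim follows.

For the second claim we use exponential weights, as in the mechanism of
\citet{MT07}. Fix $h\ge1$, and let $\mu_c$ be the probability distribution on $C$
given by $\mu_c(y)=\exp(-|R_c\sd R_y|/h)/Z_c$. The normalizing factor satisfies
$Z_c\ge1$, and the entropy of $\mu_c$ is at most $\ln m$. Hence
$\sum_y\mu_c(y)|R_c\sd R_y|\le h\ln m$. It follows that the set
\[
H_c^h=\bigl\{i:\mu_c(\{y:i\in R_c\sd R_y\})\ge e^{-2}/2\bigr\}
\]
has size at most $2e^2h\ln m$. If $|R_a\sd R_b|\le h$, then
$\mu_a(y)\ge e^{-2}\mu_b(y)$ for all $y$. For $i\in R_a\sd R_b$, every $R_y$ differs
at $i$ from $R_a$ or from $R_b$, and one of these events has $\mu_b$-probability at
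least $1/2$. Thus $i\in H_a^h\cup H_b^h$. Let $H_c$ be the union of the sets $H_c^h$
over all powers of two with $1\le h\le144\rho_c$.
\end{proof}

Define the set of \emph{marks} of $c$ as
\[
M_c=F_c\cup(P_c\sd Q_c)\cup(P_c\sd R_c)\cup U_c\cup H_c\cup M_y,
\]
where $y$ is the parent of $c$, and the last term is omitted if there is no parent.
Since $r_y<r_c/17$, we have $|M_c|=O(r_c\log N)$.

\begin{lemma}\label{lem:nested}
If $a,b$ are inverted and $|R_a|\ge|R_b|$, then
$R_b\setminus R_a\subseteq M_a\cup M_b$.
\end{lemma}
\begin{proof}
We use induction on $r_a+r_b$. If $b$ is not direct for $a$, then by
Lemma~\ref{lem:direct} we can replace $a$ by its parent, which has the same set and
a subset of the marks. The same applies with $a$ and $b$ exchanged. So assume that
each is direct for the other, and write $\{a,b\}=\{x,z\}$ with $r_z\le r_x$.

Suppose that $\rho_z<r_x$. By Lemma~\ref{lem:direct}, the items $(R_z,z)$ and
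$(Q_x,x)$ clash, and the sizes of their sets differ by more than $8r_x$. As
$t<2r_x$, the first alternative of Lemma~\ref{lem:clash} holds for them.
By~\eqref{eq:R}, $|R_x|$ and $|Q_x|$ lie strictly on the same side of $|R_z|$. The
claim follows because $R_x\sd Q_x\subseteq M_x$.

Otherwise $\rho_z\le\rho_x\le17\rho_z$. Apply Lemma~\ref{lem:clash} to $(R_a,a)$ and
$(R_b,b)$, where $t\le18\rho_z$. Its first alternative gives the claim. Its second
gives $|R_a\sd R_b|\le72\rho_z$, and then Lemma~\ref{lem:marks} gives the claim.
\end{proof}

The next lemma limits the damage that one marked entry can do. Fix a candidate $a$
and a voter $i$, and consider a candidate $z$ that is inverted with $a$ and has
$i\notin M_z$. Call $z$ \emph{low} if $|R_z|\le|R_a|$ and $i\in R_z$. Call it
\emph{high} if $|R_z|\ge|R_a|$ and $i\notin R_z$.

\begin{lemma}\label{lem:alt}
A $\lhd^*$-increasing sequence of alternately low and high candidates has length
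$O(\log^2N)$.
\end{lemma}
\begin{proof}
We first note that, for three consecutive members $x,z,x'$,
\begin{equation}\label{eq:middle}
R_z\subseteq R_x\cup R_{x'}\ \text{ if $z$ is high},\qquad
R_z\supseteq R_x\cap R_{x'}\ \text{ if $z$ is low}.
\end{equation}
Indeed, since $R_x\preceq R_z\preceq R_{x'}$, a voter violating the inclusion would
have to be both before and after $i$.

By Lemma~\ref{lem:nested}, consecutive members are not inverted, so the sequence is
also $\lhd$-increasing. Let $a=a_0,a_1,\dots,a_p$ be the complete chain of parents of
$a$; we have $p=O(\log N)$. These candidates all have the set $R_a$, so none of them
is a member of the sequence. Their positions in $\lhd$ cut the sequence into at most
$p+2$ contiguous pieces. We show that each piece has length $O(\log N)$.

Fix a piece, and let $k$ be the least index such that $k=p$ or the piece lies
between $a_k$ and $a_{k+1}$. By Lemma~\ref{lem:direct}, all members of the piece are
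inverted with $a_k$ and direct for it. Write $A=Q_{a_k}$ and $r=r_{a_k}$. Then
$(R_z,z)$ clashes with $(A,a_k)$ for every member $z$. By~\eqref{eq:R}, low members
have $|R_z|\le|A|+8r$ and high members have $|R_z|\ge|A|-8r$.

Consider five consecutive members, and let $\rho$ be the largest value of $\rho_z$
among them. We claim that $\rho\ge r$. Otherwise, by Lemma~\ref{lem:direct}, the low
ones have $|R_z|<|A|-8r$ and the high ones have $|R_z|>|A|+8r$.
Lemma~\ref{lem:clash} gives $|R_z\setminus A|\le4r$ for the low ones.
By~\eqref{eq:middle}, a high member between two low ones then has
$|R_z|\le|A|+8r$, a contradiction.

Lemma~\ref{lem:clash} therefore applies with $t\le2\rho$. For each of the five
members, one of $R_z\setminus A$ and $A\setminus R_z$ has size at most $4\rho$.
Hence $|R_z\setminus A|\le12\rho$ for the low ones, and $|A\setminus R_z|\le12\rho$
for the high ones. By~\eqref{eq:middle}, the three inner members have
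$|R_z\sd A|\le36\rho$. So the set of the central member $c$ is within distance
$72\rho$ of the sets of its two neighbors, and it differs from both at $i$. As
$i\notin U_c$, we conclude that $\rho>2\rho_c$.

Now start in the middle of the piece. As long as there are two members on each side,
we can move by at most two positions so that $\rho_z$ more than doubles. These values
are integers between $0$ and $68n$, so the piece has length $O(\log N)$.
\end{proof}

\subsection{Exchanging blocks}

Give the candidates distinct real \emph{heights} $\lambda(c)$ such that
$|R_a|<|R_b|$ implies $\lambda(a)<\lambda(b)$. From now on, every comparator gives
the union to the candidate of greater height. An \emph{exchange} of two adjacent
blocks $X,Y$ of an axis crosses each pair in $X\times Y$ once and applies a
comparator at each crossing. Comparators on disjoint pairs commute, so we may think
of the members of either block as passing through the other block one at a time.

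\begin{lemma}\label{lem:block}
Suppose that each of $X,Y$ is listed in the order $\lhd^*$ and that all pairs in
$X\times Y$ are inverted. Applying the comparators of the exchange to $R$ changes
$O(\log^2N)\sum_{c\in X\cup Y}|M_c|$ entries.
\end{lemma}
\begin{proof}
Fix a voter $i$. The \emph{bit} of $c$ is $1$ if $i\in R_c$ and $0$ otherwise, and
$c$ is \emph{marked} if $i\in M_c$. Let $k$ be the number of marked candidates in
$X\cup Y$. By Lemma~\ref{lem:nested}, every unmarked $1$ in one block has greater
height than every unmarked $0$ in the other. It follows that in one of the blocks,
say $X$, every unmarked $1$ also has greater height than every unmarked $0$ of the
same block. Otherwise, there would be unmarked $x_0,x_1\in X$ and $y_0,y_1\in Y$,
with bits as indicated, such that
$\lambda(x_1)<\lambda(x_0)<\lambda(y_1)<\lambda(y_0)<\lambda(x_1)$.

We compare the exchange with an auxiliary run in which we may overwrite bits. In this
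run we maintain a threshold $\tau$, and keep the bit of each $x\in X$ equal to $1$
exactly when $\lambda(x)>\tau$. We choose the initial $\tau$ so that only marked bits
have to be overwritten. Just before $y\in Y$ passes through $X$, we do the following.
\begin{itemize}
\item If $y$ is marked, set its bit to $1$ if $\lambda(y)>\tau$ and to $0$ otherwise.
\item If $y$ is unmarked with bit $1$, replace $\tau$ by $\min\{\tau,\lambda(y)\}$.
\item If $y$ is unmarked with bit $0$, replace $\tau$ by $\max\{\tau,\lambda(y)\}$.
\end{itemize}
Then no comparator changes any bit of the auxiliary run.

A change of $\tau$ turns the bit of $x$ into $1$ only because of an unmarked $1$ of
smaller height in $Y$. It turns it into $0$ only because of an unmarked $0$ of
greater height. Thus unmarked bits are never overwritten. For a marked $x$, the
candidates that cause these changes are alternately low and high with respect to $x$
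and $i$, and they arrive in the order $\lhd^*$ or its reverse. By
Lemma~\ref{lem:alt}, there are $O(k\log^2N)$ overwrites in total.

Each overwrite increases the distance between the two runs by at most one, and
comparators do not increase it. The auxiliary run ends within distance $k$ of the
original vote. So the exchange changes $O(k\log^2N)$ bits of this vote, and it
remains to sum over the voters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:change}]
We transform $\lhd^*$ into $\lhd$ by a standard sorting procedure. Given a list in the
order $\lhd^*$, color the half of its members that come first in $\lhd$ white and the
others black. To move the white members to the front, do so recursively in both halves
of the list. Then exchange the black block of the first half with the white block of
the second half. This preserves the order within each color. Finally, sort the white
list and the black list in the same way.

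The procedure takes $L=O(\log^2N)$ rounds, each consisting of exchanges on disjoint
sets of candidates. Every exchange satisfies the hypotheses of
Lemma~\ref{lem:block}. Let $\Gamma_j$ be the composition of the comparators in round
$j$, and put $R^0=R$ and $R^j=\Gamma_j(R^{j-1})$. By Lemma~\ref{lem:comp}, $R^L$ is
$\lhd$-sorted, and
\[
d(R^j,R)\le d(\Gamma_j(R^{j-1}),\Gamma_j(R))+d(\Gamma_j(R),R)
\le d(R^{j-1},R)+d(\Gamma_j(R),R).
\]
Thus each round only has to be evaluated on $R$ itself. By Lemma~\ref{lem:block},
\[
d(R^L,R)=O(\log^4N)\sum_c|M_c|=O(\log^5N)\sum_cr_c.
\]
Since $d(P,R)\le17\sum_cr_c$ by~\eqref{eq:R}, the theorem follows.
\end{proof}

\section{Total Orders}

A list of rankings is \emph{single-crossing} if the relative order of each pair of
candidates changes at most once along the list. A \emph{swap} exchanges two adjacent
candidates in one ranking. For rankings, we can also find a suitable order of voters.

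\begin{theorem}\label{thm:swaps}
Given $n$ rankings of $m$ candidates, let $\kappa$ be the least number of swaps that
makes them single-crossing in some order. A randomized polynomial-time algorithm
achieves this with an expected $O(\log^9N(\log\log N)^2)\cdot\kappa$ swaps. If the
order of voters is prescribed, the same ratio, relative to the optimum for that order,
is achieved deterministically.
\end{theorem}
\begin{proof}
We use twice the fact that matching two lists of real numbers in sorted order
minimizes the sum of absolute differences.

\smallskip\noindent\emph{Prescribed order.}
Replace each ranking by a block of $m$ approval votes, the $k$-th of which approves
its top $k$ candidates. A single-crossing list yields an SSC profile, and a swap
corresponds to two flips. Apply Theorem~\ref{thm:main} to obtain a $\lhd$-sorted
profile at some distance $f$. It suffices to convert it into a solution with at most
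$2f$ swaps.

Within each block, move the approvals of each candidate to the end of the block. This
can be done by comparators on adjacent votes, and it fixes the original profile. By
Lemma~\ref{lem:comp} with the roles of voters and candidates exchanged, the result is
$\lhd$-sorted and still within distance $f$. Let $h_i(c)$ be one plus the number of
votes in block $i$ that do not approve $c$. Summed over all $i$ and $c$, these numbers
differ from the original positions by at most $f$.

Let the $i$-th new ranking list the candidates by increasing $h_i$. Break ties as in
the previous new ranking, or by $\lhd$ if $i=1$. If $a\lhd b$ and $h_i(b)<h_i(a)$,
then $h_j(b)\le h_j(a)$ for all $j>i$, so the new list is single-crossing. By the fact
above, the new positions differ from the numbers $h_i(c)$ by at most $f$ in total, and
hence from the original positions by at most $2f$. The swap distance between two
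rankings is at most the sum of the absolute differences of positions \citep{DG77}.

\smallskip\noindent\emph{Finding an order.}
Let $\delta(i,j)$ be the swap distance between the rankings of $i$ and $j$. For each
voter $s$, do the following. Put $\delta_i=\delta(i,s)$, and group the voters with
$\delta_i>0$ by the value of $\lfloor\log_2\delta_i\rfloor$. Choose a uniformly random
leader in each group, and try all $O(m^2)$ ways of giving signs to the leaders. A voter
$i$ with leader $t$ gets the sign of $t$ if $\delta(i,t)<\max\{\delta_i,\delta_t\}$,
and the opposite sign otherwise. Let $q_i$ be $\delta_i$ with this sign, or $0$ if
$\delta_i=0$. Order the voters by $q_i$ and run the previous algorithm. Output the best
solution found.

Fix an optimal solution, which makes $e_i$ swaps in ranking $i$, and consider a voter
$s$ with $e_s\le\kappa/n$. Swap distances add up along a single-crossing list. So there
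are numbers $p_i$, nondecreasing along the optimal list and with $p_s=0$, such that the
optimal rankings of $i$ and $j$ are at distance $|p_i-p_j|$. Note that
$\bigl|\delta_i-|p_i|\bigr|\le e_i+e_s$. Consider the trial in which each leader $t$
gets the sign of $p_t$, counting zero as positive.

Let $i$ have leader $t$, and put $\eta=2(e_i+e_t+e_s)$. If $p_i$ and $p_t$ have the
same sign, then $\delta(i,t)\le|\delta_i-\delta_t|+\eta$. Otherwise,
$\delta(i,t)\ge\delta_i+\delta_t-\eta$. So $i$ gets the sign of $p_i$ unless
$\eta\ge\min\{\delta_i,\delta_t\}$, in which case $\delta_i\le2\eta$. In both cases
$|q_i-p_i|\le5\eta$. If $\delta_i=0$, then $|q_i-p_i|\le e_i+e_s$. As the leaders are
uniformly random, the expectation of $\sum_i|q_i-p_i|$ is at most $30\kappa$.

Assign the optimal list of rankings to the voters in the order of the $q_i$. By the
fact above, this takes at most $\kappa+2\sum_i|q_i-p_i|$ swaps. Hence the expected
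optimum for this order is at most $61\kappa$.
\end{proof}

\section{Conclusions and Open Problems}

We have shown that the flip distance to the largest domain of \citet{EL15} can be
approximated within a polylogarithmic factor, provided that the voters or the
candidates come with an order. For total orders and the swap distance, no order has to
be given.

The main open problem is to remove this assumption for dichotomous profiles. It would
suffice to find an order of voters for which the optimum is within a polylogarithmic
factor of the best possible. We have not tried to minimize the exponent in our ratio,
and we do not know whether a constant ratio is achievable, even when both orders are
given. It would also be interesting to know whether $\opt(P)$ is always within a
polylogarithmic factor of the largest number of entry-disjoint occurrences of the
forbidden pattern.

\begin{thebibliography}{99}

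\bibitem[Avramidis et~al.(2026)]{ALSV26}
D.~Avramidis, A.~Lassota, U.~Schmidt-Kraepelin, and A.~Vetta.
Computing Thiele rules on interval elections and their generalizations.
arXiv:2605.03067, 2026.

\bibitem[Bredereck et~al.(2016)]{BCW16}
R.~Bredereck, J.~Chen, and G.~Woeginger.
Are there any nicely structured preference profiles nearby?
\emph{Mathematical Social Sciences}, 79:61--73, 2016.

\bibitem[Constantinescu and Wattenhofer(2023)]{CW23}
A.~Constantinescu and R.~Wattenhofer.
Recovering single-crossing preferences from approval ballots.
arXiv:2310.03736, 2023.

\bibitem[Delemazure et~al.(2024)]{DDPT24}
T.~Delemazure, C.~Dong, D.~Peters, and M.~Tydrichov\'a.
Comparing ways of obtaining candidate orderings from approval ballots.
arXiv:2405.04525, 2024.

\bibitem[Diaconis and Graham(1977)]{DG77}
P.~Diaconis and R.~Graham.
Spearman's footrule as a measure of disarray.
\emph{Journal of the Royal Statistical Society B}, 39(2):262--268, 1977.

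\bibitem[Drange et~al.(2015)]{DDLS15}
P.~Drange, M.~Dregi, D.~Lokshtanov, and B.~Sullivan.
On the threshold of intractability.
In \emph{ESA'15}, 2015.

\bibitem[Elkind and Lackner(2015)]{EL15}
E.~Elkind and M.~Lackner.
Structure in dichotomous preferences.
In \emph{IJCAI'15}, pages 2019--2025, 2015. arXiv:1505.00341.

\bibitem[Elkind et~al.(2015)]{EFLO15}
E.~Elkind, P.~Faliszewski, M.~Lackner, and S.~Obraztsova.
The complexity of recognizing incomplete single-crossing preferences.
In \emph{AAAI'15}, pages 865--871, 2015.

\bibitem[Even et~al.(1998)]{ENSS98}
G.~Even, J.~Naor, B.~Schieber, and M.~Sudan.
Approximating minimum feedback sets and multicuts in directed graphs.
\emph{Algorithmica}, 20(2):151--174, 1998.

\bibitem[Faliszewski et~al.(2026)]{FJK26}
P.~Faliszewski, J.~Jabrocki, S.~Ka\'zmierowski, K.~Pek\'arkov\'a, \v{S}.~Schierreich,
and I.~Schlotter.
Nearly group-separable elections.
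arXiv:2609.33535, 2026.

\bibitem[Fischer et~al.(2002)]{FLNRRS02}
E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky.
Monotonicity testing over general poset domains.
In \emph{STOC'02}, 2002.

\bibitem[Goldreich et~al.(2000)]{GGLRS00}
O.~Goldreich, S.~Goldwasser, E.~Lehman, D.~Ron, and A.~Samorodnitsky.
Testing monotonicity.
\emph{Combinatorica}, 20(3):301--337, 2000.

\bibitem[Keszegh and P\'alv\"olgyi(2014)]{KP14}
B.~Keszegh and D.~P\'alv\"olgyi.
An abstract approach to polychromatic coloring: shallow hitting sets in ABA-free
hypergraphs and pseudohalfplanes.
arXiv:1410.0258, 2014.

\bibitem[Lakhani et~al.(2019)]{LPE19}
F.~Lakhani, D.~Peters, and E.~Elkind.
Correlating preferences and attributes: Nearly single-crossing profiles.
In \emph{IJCAI'19}, 2019.

\bibitem[Leclerc and Zelevinsky(1998)]{LZ98}
B.~Leclerc and A.~Zelevinsky.
Quasicommuting families of quantum Pl\"ucker coordinates.
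\emph{American Mathematical Society Translations, Series 2}, 181:85--108, 1998.

\bibitem[Manurangsi and Sornat(2026)]{MS26}
P.~Manurangsi and K.~Sornat.
Polynomial-time algorithm for Thiele voting rules with voter interval preferences.
arXiv:2604.05953, 2026.

\bibitem[McSherry and Talwar(2007)]{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS'07}, 2007.

\bibitem[Mirrlees(1971)]{Mir71}
J.~Mirrlees.
An exploration in the theory of optimum income taxation.
\emph{Review of Economic Studies}, 38:175--208, 1971.

\bibitem[Peters(2018)]{Pet18}
D.~Peters.
Single-peakedness and total unimodularity: New polynomial-time algorithms for
multi-winner elections.
In \emph{AAAI'18}, 2018.

\bibitem[Seymour(1995)]{Sey95}
P.~Seymour.
Packing directed circuits fractionally.
\emph{Combinatorica}, 15(2):281--288, 1995.

\end{thebibliography}
\end{document}
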